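# No Posterior Mean Is Exactly Minimax at Exponential Confidence in the Sparse Normal Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Chakrabarti (2017) proved that suitably tuned horseshoe-type priors give posterior means whose mean squared error over $q$-sparse vectors in $\mathbb R^n$ is minimax with the exact constant. We ask whether this extends to quantiles of the loss, when $q\to\infty$, $q/n\to0$ and the failure probability is $(q/n)^{\gamma q}$ for a fixed $\gamma>0$. Soft thresholding asymptotically attains the minimax quantile for every $\gamma$. We prove that no posterior mean attains it for any $\gamma$, whatever the prior on $\mathbb R^n$. Hence no estimator admissible for squared error does. For conditionally i.i.d. priors, which include global-local and two-groups priors, the conflict is stronger: exact minimaxity in mean forces these quantiles to miss even the minimax rate. For i.i.d. priors we find the best constant at each $\gamma$. For conditionally i.i.d. priors we find the infimum of the factors within which one posterior mean can match the minimax quantiles for all $\gamma$. It is $2$ for the tail robust priors of Ghosh and Chakrabarti with tail index $a<1$ and global parameter at most $1$. It is about $1.180$ for normal scale mixtures, and about $1.115$ with no restriction on shape. We construct priors that attain or approach these constants.

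**Keywords:** minimax quantile, large deviations, admissibility, sparsity, one-group shrinkage priors, horseshoe prior.

## 1 Introduction

Consider the normal means model

$$X_i=\theta_i+Z_i,\qquad i=1,\dots,n, \tag{1}$$

with independent standard normal errors. The mean vector belongs to $\ell_0[q]$, the set of vectors with at most $q$ non-zero coordinates. Throughout, $q=q_n\to\infty$ and $q/n\to0$. The minimax mean squared error is then asymptotic to $2q\log(n/q)$ (Donoho et al. 1992). A popular Bayesian approach uses a one-group prior of the global-local form

$$\theta_i\mid\lambda_i,\tau\sim N(0,\lambda_i^2\tau^2),\qquad \lambda_i^2\overset{i.i.d.}{\sim}\pi_1, \tag{2}$$

where $\tau$ is fixed, estimated, or given a prior. The horseshoe of Carvalho et al. (2010) is the best known example.

Van der Pas et al. (2014) showed that the horseshoe posterior mean attains the minimax rate. Ghosh and Chakrabarti (2017) extended this to a class of priors with polynomial tails. For the horseshoe-type members, with $\tau=q/n$ or $\tau=(q/n)\sqrt{\log(n/q)}$, they obtained the exact minimax constant. Their proof rests on a uniform form of tail robustness: observations a little beyond a threshold are left almost unshrunk. They also give tail robustness as a reason to prefer their class to priors with exponential tails, some of which attain the minimax rate as well (van der Pas et al. 2016).

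The leading constant of the mean risk cannot be lowered, but one can ask for a stronger kind of guarantee. Error bounds in sparse estimation are often stated with failure probability $(q/n)^{\gamma q}$. This is the scale at which the confidence level starts to affect the leading constant. Can the horseshoe-type estimators be exactly minimax at this scale? If they cannot, can the posterior mean of another prior?

Both answers are negative. The minimax quantile is asymptotic to $(1+\sqrt\gamma)^2\,2q\log(n/q)$. We show that every sequence of posterior means exceeds it by a factor bounded away from one. The prior may be improper, may have dependent coordinates, and may be chosen with knowledge of $q$ and $\gamma$. For i.i.d. priors we compute the best attainable constant. For the tail robust class with tail index below one and the best fixed $\tau\le1$, the ratio to the minimax quantile has maximum $4/3$ over $\gamma$.

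We then study conditionally i.i.d. priors, which cover the full Bayes version of (2). Here we prove a trade-off between mean risk and high quantiles. In particular, if the posterior mean is exactly minimax in mean, the ratio of its worst-case quantile to the minimax quantile tends to infinity for every $\gamma>0$. The trade-off also gives the constants $2$, $1.180$ and $1.115$ of the abstract.

All these lower bounds have one cause. Soft thresholding leaves zero gradually. A posterior mean with small risk at zero cannot do so: near the threshold it must jump by an amount of order $\sqrt{\log(n/q)}$. We determine the smallest possible jump in each class of priors. Noise crosses the threshold in order $q$ coordinates often enough for this jump to affect the quantiles.

Section 2 describes the classes of priors. Section 3 treats a single confidence level and compares our results with earlier work. Section 4 treats conditionally i.i.d. priors. Section 5 contains concluding remarks, and Section 6 contains the proofs.

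## 2 Three Classes of Priors

For a measure $\Pi$ on $\mathbb R^n$ put

$$\Psi(x)=\log\int \exp\{\langle x,\theta\rangle-\|\theta\|^2/2\}\,\Pi(d\theta).$$

We call $\Pi$ a prior if $\Psi$ is finite everywhere. This includes all probability measures. The function $\Psi$ is convex, and the posterior mean is $T=\nabla\Psi$. For (2) we use the following condition.

**Assumption 1.** The density $\pi_1$ does not depend on $n$, and $\pi_1(y)=y^{-a-1}L(y)$. Here $0<a<1$, and $L$ is bounded and has a positive limit at infinity.

Apart from the restriction $a<1$, this is the assumption of Ghosh and Chakrabarti (2017). Their horseshoe-type priors have $a=1/2$, and include the horseshoe and Strawderman–Berger priors. We consider three nested classes.

- $\mathcal C_1$ consists of all priors on $\mathbb R^n$.
- $\mathcal C_2$ consists of the normal scale mixtures. Given $(\sigma_1^2,\dots,\sigma_n^2)$, the $\theta_i$ are independent $N(0,\sigma_i^2)$ variables. The variances have any joint probability distribution on $[0,\infty)^n$.
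- $\mathcal C_3$ consists of the tail robust priors (2), for a given $\pi_1$ satisfying Assumption 1 and any probability distribution of $\tau$ on $(0,1]$.

A prior is *i.i.d.* if it has the form $G^{\otimes n}$. It is *conditionally i.i.d.* if it equals $\int G^{\otimes n}H(dG)$, where $H$ is a probability distribution on probability measures $G$. Priors may depend on $n$ and $q$. We write $T_\tau$ for the posterior mean under (2) with $\tau$ fixed. A *plug-in estimator* is $T_{\hat\tau}$, where $\hat\tau$ is any statistic with values in $(0,1]$. The empirical Bayes estimator of Ghosh and Chakrabarti (2017) is an example.

Each class enters our results through a function of $u\ge1$:

$$J_1(u)=\frac{u-\sqrt{u^2-1}}2,\qquad J_2(u)=\frac1{2u},\qquad J_3(u)=u. \tag{3}$$

Put $t=\sqrt{2\log(n/q)}$, so that $q/n=e^{-t^2/2}$. Roughly, $J_k(u)t$ is the smallest jump that a posterior mean from $\mathcal C_k$ with small risk at zero can make at a threshold $ut$. Lemmas 1 and 5 make this precise.

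The function $s_k(u)=(u^2-1)/J_k(u)^2$ is continuous and strictly increasing, with $s_k(1)=0$. For $0<s<1$, the equation $s_k(u)=s$ has the solution $u^2=A_k(s)$, where

$$A_1(s)=1+\frac{s}{4(1+\sqrt s)},\qquad A_2(s)=\frac{1+\sqrt{1+s}}2,\qquad A_3(s)=\frac1{1-s}. \tag{4}$$

Limits are taken as $n\to\infty$, and an estimator means a sequence of estimators indexed by $n$. We write $\phi$ for the standard normal density. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

## 3 Minimax Quantiles and Posterior Means

For an estimator $T$ and $0<\delta<1$, define

$$Q_\delta(T)=\inf\Big\{r\ge0:\ \sup_{\theta\in\ell_0[q]}\mathbb P_\theta\big(\|T(X)-\theta\|^2>r\big)\le\delta\Big\}.$$

This is the smallest squared radius for which a ball centred at $T$ has coverage at least $1-\delta$ over $\ell_0[q]$. For $\gamma>0$ put

$$\delta_\gamma=(q/n)^{\gamma q}=e^{-\gamma qt^2/2},\qquad M_n(T,\gamma)=\frac{Q_{\delta_\gamma}(T)}{2q\log(n/q)}=\frac{Q_{\delta_\gamma}(T)}{qt^2}.$$

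The following benchmark comes from standard arguments, which we include for completeness.

**Proposition 1.** *For every $\gamma>0$, $\inf_T M_n(T,\gamma)\to(1+\sqrt\gamma)^2$. Soft thresholding at $t$ attains this limit for every $\gamma$.*

Our first theorem shows that no posterior mean attains it. Define

$$W_k(\gamma)=\max_{1\le u\le\sqrt{1+\gamma}}\ \min\Big\{(u+\sqrt\gamma)^2,\ J_k(u)^2+\big(1+\sqrt{1+\gamma-u^2}\big)^2\Big\}.$$

**Theorem 1.** *Let $k\in\{1,2,3\}$, and let $T$ be the posterior mean of any sequence of priors in $\mathcal C_k$. For every $\gamma>0$,*

$$\liminf_n M_n(T,\gamma)\ \ge\ W_k(\gamma)\ >\ (1+\sqrt\gamma)^2. \tag{5}$$

*The bound with $k=3$ also holds for every plug-in estimator.*

Brown (1971, Theorem 3.1.1) proved that an estimator admissible for squared error in (1), with parameter space $\mathbb R^n$, agrees almost everywhere with $\nabla\Psi$ for some measure $\Pi$ whose $\Psi$ is finite everywhere. The case $k=1$ therefore gives the following.

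**Corollary 1.** *If $T$ is admissible for squared error on $\mathbb R^n$ for each $n$, then (5) holds with $k=1$ for every $\gamma>0$.*

For i.i.d. priors the best constant can be found exactly.

**Theorem 2.** *Let $k\in\{1,2,3\}$ and $\gamma>0$. The infimum of $M_n(T,\gamma)$ over posterior means of i.i.d. priors in $\mathcal C_k$ converges to*

$$V_k(\gamma)=\inf_{0<s<1}\Big\{\frac\gamma s+\frac{A_k(s)}{1-s}\Big\}. \tag{6}$$

At $\gamma=4$, for example, the benchmark is $9$, while $V_1\approx9.27$, $V_2\approx9.42$ and $V_3=12$.

The priors that approach (6) for $k=1,2$ are as follows. Fix $u>1$ and $J_k(u)<j<1/2$. Draw $\theta_i$ from a slab $F_k$ with probability $\varepsilon$, and set $\theta_i=0$ otherwise.

- $F_1$ has density proportional to $e^{-ut|\theta|}\mathbf 1\{|\theta|\ge jt\}$.
- $F_2$ is the convolution of $N(0,\sigma^2)$ with the Laplace distribution of rate $ut$, where $\sigma^2/(1+\sigma^2)=j/u$. It is a normal scale mixture.

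Choose $\varepsilon$ so that the posterior probability of the slab is $1/2$ at $X_i=ut$. Call the resulting distribution $G_k(u,j)$. Its atom at zero is not essential; see Remark 2.

For the tail robust class we can also give the limit for each power of $q/n$ used as the global parameter.

**Corollary 2.** *Under Assumption 1, let $\tau^{2a}=(q/n)^{\alpha+o(1)}$ with $\alpha>0$. For every $\gamma>0$,*

$$\lim_n M_n(T_\tau,\gamma)=\begin{cases}\infty,&\alpha\le1,\\[2pt] (\sqrt\alpha+\sqrt\gamma)^2,&\alpha>1,\ \gamma\le\alpha(\alpha-1)^2,\\[2pt] \alpha^2+\dfrac{\alpha\gamma}{\alpha-1},&\alpha>1,\ \gamma>\alpha(\alpha-1)^2.\end{cases} \tag{7}$$

*Moreover, $\max_{\gamma>0}V_3(\gamma)/(1+\sqrt\gamma)^2=4/3$, and the maximum is attained at $\gamma=4$.*

Both choices of $\tau$ for which Ghosh and Chakrabarti (2017) prove exact minimaxity have $\alpha=1$. They fall in the first line of (7).

**Remark 1.** The scale $\delta_\gamma$ is where a loss first becomes unavoidable. Suppose $\delta_n\le1/2$ and $\log(1/\delta_n)=o(qt^2)$. Letting $\gamma\downarrow0$ in (7) gives $\limsup_n Q_{\delta_n}(T_\tau)/(qt^2)\le\alpha$ for each $\alpha>1$. Letting $\alpha$ decrease slowly to $1$ gives $Q_{\delta_n}(T_\tau)\le(1+o(1))qt^2$. This is optimal, since for every $\eta>0$ the minimax probability that the loss exceeds $(1-\eta)qt^2$ tends to one (Su and Candès 2016).

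### 3.1 A Comparison with Earlier Work

Exact minimaxity of shrinkage priors has been refined in several directions. Song (2020) relates the constant in posterior contraction to the polynomial order of the tail. Han (2026) characterizes the calibrations that are minimax to second order and ranks optimally calibrated priors at still finer orders. Wakayama (2026) obtains the exact constant with a hyperprior on the global scale in orthogonal regression. These results concern mean risk, or probabilities that are only required to tend to zero. In mean risk, soft thresholding fails to be minimax to second order (Johnstone 1994), while the calibrated horseshoe succeeds (Han 2026). Corollary 2 shows that at exponential confidence the ranking is reversed, by an unbounded factor.

Ma et al. (2024) develop the theory of minimax quantiles and determine them up to constants in several models, including sparse regression. Bellec et al. (2018) prove bounds for the Lasso and Slope that hold at all confidence levels with one tuning. The gap in Theorem 1 is in the leading constant, so bounds up to constants do not detect it.

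The closest phenomenon we know occurs in aggregation. There, progressive mixtures and exponential weights can be optimal in expectation but suboptimal in deviation (Audibert 2007; Dai et al. 2012). Those results concern particular procedures in a different problem. We know of no earlier quantile lower bound that separates all posterior means from the minimax benchmark in (1).

Two ingredients of our proofs are classical. Lemma 2 is a version of the change of measure used for large deviation lower bounds. The exponent that determines $J_1$ is that of the linear part of the detection boundary of Ingster (1997) and Donoho and Jin (2004). Indeed, an atom at $jt$ with mass $(q/n)^\beta$ takes over the posterior at $ut$ when $\beta=2uj-j^2$. Their boundary $\beta=1/2+j^2$ then gives $j=J_1(u)$.

## 4 Mean Risk against Confidence for Conditionally I.I.D. Priors

A hyperprior lets the threshold react to the data, so one might hope that it avoids the first line of (7). The next theorem shows that it cannot do so while remaining exactly minimax in mean.

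**Theorem 3.** *Let $T$ be the posterior mean of a sequence of conditionally i.i.d. priors in $\mathcal C_k$. Suppose that, for some $r\ge1$,*

$$\sup_{\theta\in\ell_0[q]}\mathbb E_\theta\|T-\theta\|^2\le(r+o(1))\,2q\log(n/q). \tag{8}$$

*If $r=1$, then $M_n(T,\gamma)\to\infty$ for every $\gamma>0$. If $r>1$, then*

$$\liminf_nM_n(T,\gamma)\ge\frac{\gamma\,J_k(\sqrt r)^2}{r-1}\qquad\text{for every }\gamma>r-1. \tag{9}$$

*Both conclusions remain true if (8) is replaced by the weaker condition*

$$\liminf_n\inf_{\theta\in\ell_0[q]}\mathbb P_\theta\big(\|T-\theta\|^2\le R^2qt^2\big)>0\qquad\text{for every }R>\sqrt r. \tag{10}$$

With $k=1$, the theorem covers all proper global-local priors. It also covers all proper two-groups priors, with any hyperprior on the mixing weight and the slab.

For $k=3$ and $r>1$, the coefficient of $\gamma$ in (9) is sharp. The estimator $T_\tau$ with $\tau^{2a}=(q/n)^r$ satisfies (8), by Lemmas 4 and 5. By (7), its limit exceeds (9) by exactly $r^2$ for all large $\gamma$.

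Theorem 2 allowed the prior to depend on $\gamma$. To measure how well one estimator serves all confidence levels, put

$$\rho(T)=\sup_{\gamma>0}\ \limsup_n\frac{M_n(T,\gamma)}{(1+\sqrt\gamma)^2}.$$

Soft thresholding has $\rho(T)=1$.

**Theorem 4.** *The infimum of $\rho(T)$ over posterior means of conditionally i.i.d. priors in $\mathcal C_k$ is the unique root $\rho_k>1$ of*

$$\rho(\rho-1)=J_k(\sqrt\rho)^2.$$

*Thus $\rho_1\approx1.115$, $\rho_2\approx1.180$ and $\rho_3=2$. The infimum over i.i.d. priors is the same. For $k=3$ it is attained by $\tau^{2a}=(q/n)^2$.*

For a horseshoe-type prior, then, $\tau=(q/n)^2$ is optimal under this criterion, and no hyperprior on $(0,1]$ improves on it. The priors $G_2(u,j)$, which have exponential tails, bring the factor down from $2$ to about $1.180$.

## 5 Discussion

After retuning $\tau$, the exact minimaxity of horseshoe-type estimators extends to every failure probability $\delta\le1/2$ with $\log(1/\delta)=o(q\log(n/q))$. It does not extend to $\log(1/\delta)=\gamma q\log(n/q)$, for these or any other posterior means. The part of the loss that is common to all priors is numerically small. The additional loss of the tail robust class is substantial.

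We have not determined the best constant over all priors on $\mathbb R^n$ at a given $\gamma$. Our results place it between $W_1(\gamma)$ and $V_1(\gamma)$. The constructions use knowledge of $q$. The lower bounds concern posterior means, and we make no claim about posterior medians or modes. Soft thresholding is itself a posterior mode, so the choice of summary matters.

## 6 Proofs

Let $T$ be the posterior mean of a prior in $\mathcal C_k$. Fix all observations except the $i$-th, and write $d(x)$ for $T_i$ as a function of that observation. Integrating out the other coordinates gives

$$d(x)=\int\theta\,\nu_x(d\theta),\qquad \nu_x(d\theta)\propto e^{x\theta}\nu(d\theta), \tag{11}$$

where $\nu_x$ is a probability measure and $\nu$ has a finite Laplace transform everywhere. Hence $d'(x)$ is the variance of $\nu_x$, and $d$ is non-decreasing.

For $k=2,3$ we use instead the variable $w=\sigma_i^2/(1+\sigma_i^2)$, which gives

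$$d(x)=x\int w\,\nu_x(dw),\qquad\nu_x(dw)\propto e^{wx^2/2}\nu(dw), \tag{12}$$

with $\nu$ a finite measure on $[0,1]$. For $k=3$, $\nu$ is a mixture over $\tau\in(0,1]$ of the measures

$$\nu^\tau(A)=\mathbb E\big[\sqrt{1-w}\;\mathbf 1\{w\in A\}\big],\qquad w=\frac{\lambda^2\tau^2}{1+\lambda^2\tau^2},\quad\lambda^2\sim\pi_1.$$

Let $\mathcal D_k$ be the set of functions $d$ that arise in this way from $\mathcal C_k$. Lemmas 1–3 give the lower bounds, and Lemmas 4 and 5 give the upper bounds.

**Lemma 1.** *Fix $u\ge1$ and $0<j<J_k(u)$, and put $h=t^{-1/2}$. For all large $t$, uniformly over $d\in\mathcal D_k$, the following holds. If*

$$\mathbb E\min\{d(Z)^2,1\}\le e^{-t^2/2+t},\qquad Z\sim N(0,1), \tag{13}$$

*then for every $x\in[ut,ut+2]$,*

$$d(x)\ge3\quad\Longrightarrow\quad d(x+h)\ge jt.$$

*For $k=3$, condition (13) is not needed.*

*Proof.* Let $\xi=\theta$ if $k=1$, and $\xi=xw$ if $k=2,3$. Then $d(x)$ is the mean of $\xi$ under $\nu_x$. Put $b=jt+1$. We first show that

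$$\nu_x(1<\xi\le b)\le e^{-ct^2}. \tag{14}$$

*Case $k=1$.* Here $j<1/2$ and $uj-j^2<1/4$. Since $d$ is non-decreasing, the left side of (13) is at least each of

$$\min\{d(2jt+1)_+^2,1\}\,\mathbb P(Z>2jt+1)\qquad\text{and}\qquad\tfrac12\min\{d(0)_-^2,1\}.$$

Therefore $|d|\le\beta$ on $[0,2jt+1]$, where $\beta=\exp\{(j^2-1/4)t^2+O(t)\}\to0$. By the mean value theorem, some $y\in[2jt,2jt+1]$ has $d'(y)\le2\beta$. So $\nu_y$ has second moment at most $3\beta$, and $\nu_y(\theta>1)\le3\beta$.

We have $x>y$, and Jensen's inequality gives $\int e^{(x-y)\theta}d\nu_y\ge e^{-(x-y)\beta}\ge1/2$. Hence

$$\nu_x(1<\theta\le b)\le6\beta e^{(x-y)b}=\exp\{(uj-j^2-1/4)t^2+O(t)\}.$$

*Case $k=2$.* Here $uj<1/2$. Monotonicity and (13) give $\int w\,d\nu_1=d(1)\le e^{-t^2/4+O(t)}$. Also $\int e^{w(x^2-1)/2}d\nu_1\ge1$. By Markov's inequality,

$$\nu_x(1/x<w\le b/x)\le x\,d(1)\,e^{bx/2}\le\exp\{(uj/2-1/4)t^2+O(t)\}.$$

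*Case $k=3$.* Choose $j/u<w_1<w_2<1$. Since $L$ is bounded, $\mathbb P(\lambda^2>y)\le Cy^{-a}$ for all $y>0$. Thus $\nu^\tau(w>1/x)\le Cx^a\tau^{2a}$.

Choose $y_1$ so large that $y_1/(1+y_1)\ge w_2$ and $L$ is bounded away from zero on $[y_1,\infty)$. For every $\tau\le1$, the event $y_1\le\lambda^2\tau^2\le2y_1$ has probability at least $c\tau^{2a}$. Hence $\nu^\tau([w_2,1])\ge c\tau^{2a}$, with a smaller $c$. Mixing over $\tau$ gives $\nu(w>1/x)\le Cx^a\nu([w_2,1])$. Since $b/x\le w_1$ for large $t$,

$$\nu_x(1/x<w\le b/x)\le Cx^ae^{-(w_2-w_1)x^2/2}.$$

This proves (14) in all three cases.

Now suppose $d(x)\ge3$, and let $E$ denote expectation under $\nu_x$. Passing from $\nu_x$ to $\nu_{x+h}$ tilts the measure by $e^{h'\xi}$. Here $h'=h$ if $k=1$, and $h'=h+h^2/(2x)\le2h$ otherwise. In every case $d(x+h)\ge E[\xi e^{h'\xi}]/E[e^{h'\xi}]$. So it suffices to prove $E[(\xi-jt)e^{h'\xi}]\ge0$.

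By (14), $E[\xi;\xi>b]\ge3-1-be^{-ct^2}\ge1$. On $\{\xi>b\}$ we have $\xi-jt\ge\xi/b$, so this event contributes at least $e^{hb}/b\ge e^{j\sqrt t}/b$. The event $\{1<\xi\le b\}$ contributes at least $-be^{2hb-ct^2}\ge-1$. On $\{\xi\le1\}$ we have $(jt-\xi)e^{h'\xi}\le2b+1/h=O(t)$. The first contribution dominates for large $t$. $\square$

We next construct data that are plausible under many parameter values at once. A *design* is a list of $m\le Cq$ entries. Entry $l$ has a level $u_l\in[0,C]$ and a window $\Delta_l$, which is either $[u_lt,u_lt+1]$ or $[u_lt+1,u_lt+2]$. We use the first window unless we say otherwise.

Draw distinct indices $I_1,\dots,I_m$ uniformly from $\{1,\dots,n\}$. Given these indices, the *planted vector* $Y$ has independent coordinates. Each $Y_{I_l}$ is uniform on $\Delta_l$, and all other coordinates are standard normal.

A *labelling* is a vector $\mu\in[0,C]^m$ with at most $q$ non-zero entries. It defines $\theta^\mu\in\ell_0[q]$, equal to $\mu_lt$ at $I_l$ and zero elsewhere. Its *cost* is

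$$\operatorname{cost}(\mu)=\frac1q\sum_{l=1}^m\Big[(u_l-\mu_l)^2-\mathbf 1\{\mu_l=0,\ u_l\ge1\}\Big].$$

Every term of this sum is non-negative.

**Lemma 2.** *Fix $C$ and $\gamma'<\gamma$. Let $T$ be any estimator with $M_n(T,\gamma)\le M$. Let $\mathcal L$ be a set of at most $e^{Cq}$ labellings, each of cost at most $\gamma'$. For all large $n$, uniformly over designs,*

$$\mathbb P\big(\|T(Y)-\theta^\mu\|^2\le Mqt^2\ \text{ for all }\mu\in\mathcal L\big)\ge1-e^{-t^2/2}.$$

*Proof.* Put $N=\lceil qt^2\rceil$. Let $F$ be the set of vectors with at most $m+N$ coordinates in $[t,\infty)$. Since $\mathbb P(Z\ge t)\le q/n$,

$$\mathbb P(Y\notin F)\le\binom nN(q/n)^N\le(eq/N)^N\le e^{-qt^2}.$$

Fix $\mu\in\mathcal L$ and let $S=\{l:\mu_l=0,\ u_l\ge1\}$. Condition on $(I_l)_{l\notin S}$, which determines $\theta^\mu$. The conditional density of $Y$ with respect to $\mathbb P_{\theta^\mu}$, at a point $y$, is the average over all placements $(I_l)_{l\in S}$ of

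$$\prod_{l=1}^m\frac{\mathbf 1\{y_{I_l}\in\Delta_l\}}{\phi(y_{I_l}-\mu_lt)}.$$

Each product is at most $\exp\{\sum_l(u_l-\mu_l)^2t^2/2+O(qt)\}$. There are at least $(n-m)^{|S|}$ placements. For $y\in F$, at most $(m+N)^{|S|}$ of them give a non-zero product. Since $(m+N)/(n-m)=O(t^2)e^{-t^2/2}$, the density on $F$ is at most $\exp\{\operatorname{cost}(\mu)qt^2/2+O(qt)\}$. Consequently

$$\mathbb P\big(Y\in F,\ \|T(Y)-\theta^\mu\|^2>Mqt^2\big)\le\exp\{-(\gamma-\gamma')qt^2/2+O(qt)\}.$$

Sum over $\mathcal L$, and use $q\to\infty$ and $t\to\infty$. $\square$

The conclusion holds for all labellings simultaneously. We may therefore choose the labelling after seeing $T(Y)$.

**Lemma 3.** *Let $T$ be a posterior mean from $\mathcal C_k$, or a plug-in estimator with $k=3$. Suppose $M_n(T,\gamma)\le M$ for a fixed $M$, and consider designs in which the zero labelling has cost at most $\gamma'<\gamma$. For fixed $u\ge1$ and $0<j<J_k(u)$,*

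$$\#\{l:\ u_l=u,\ 3<T_{I_l}(Y)<jt\}=o_P(q).$$

*Proof.* First let $T$ be a posterior mean, and fix $l$ with $u_l=u$. Form $Y'$ from $Y$ by replacing $Y_{I_l}$ with an independent standard normal variable. Then $Y'$ is the planted vector of the design with entry $l$ removed. Given $Y'$ and the other indices, $I_l$ is uniform on the remaining $n-m+1$ positions. Lemma 2, applied to the zero labelling of the smaller design, gives

$$\mathbb E\min\{T_{I_l}(Y')^2,1\}\le\frac{Mqt^2}{n-m}+e^{-t^2/2}=O(t^2)e^{-t^2/2}.$$

Let $d\in\mathcal D_k$ be $T_{I_l}$ as a function of its own coordinate, with the other coordinates of $Y$ fixed. By Markov's inequality, $d$ satisfies (13) with probability $1-O(t^2e^{-t})$. When it does, Lemma 1 and monotonicity show that $\{x\in\Delta_l:3<d(x)<jt\}$ has diameter at most $h$. The value $Y_{I_l}$ is uniform on $\Delta_l$ and independent of $d$. So entry $l$ is counted with probability at most $h+O(t^2e^{-t})$. Summing over $l$ proves the claim.

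For a plug-in estimator, Lemma 1 applies to $T_\tau$ for all $\tau\in(0,1]$ simultaneously. Hence the planted values that are counted lie in one random interval of length $h$. Partition $[ut,ut+2]$ into intervals of a fixed length $\eta$. By the law of large numbers, each contains at most $\eta Cq+o_P(q)$ planted values of level $u$. For large $n$, an interval of length $h$ meets at most two of them. Now let $\eta\downarrow0$. $\square$

**Lemma 4.** *Fix $u>1$ and $0<j\le u$. Let $T_i=d(X_i)$, where $d=d_n$ is odd and satisfies the following conditions.*

*(a) Uniformly in $x\ge0$, $\ \max\{0,\,x-ut-o(t)\}\le d(x)\le jt+(x-ut)_++o(t)$.*

*(b) For some $x_0=ut+o(t)$, we have $d\le1$ on $[0,x_0]$ and $\int_0^{x_0}d^2\phi=O(q/n)$.*

*Then (8) holds with $r=u^2$. For every $\gamma>0$ and every $s\in(0,1)$ with $sj^2<u^2-1$,*

$$\limsup_nM_n(T,\gamma)\le\frac\gamma s+\frac{u^2}{1-s}.$$

*Proof.* By (a), $|d(x)-x|\le bt$ for all $x$, with $b=u+o(1)$. For any $\theta_i$, therefore,

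$$\mathbb Ee^{s(d(X_i)-\theta_i)^2/2}\le2\,\mathbb Ee^{s(Z+bt)^2/2}=\frac2{\sqrt{1-s}}\exp\Big\{\frac{sb^2t^2}{2(1-s)}\Big\}.$$

For a zero mean, write $x=x_0+y$ with $y\ge0$. Then $d(x)\le(j+o(1))t+y$. Since $u^2-sj^2>1$ and $sj<u$, for large $n$ we have $x^2-s\,d(x)^2\ge t^2+(1-s)y^2$. Together with (b), this gives

$$\mathbb Ee^{s\,d(Z)^2/2}-1\le2\int_0^{x_0}d^2\phi+2\int_{x_0}^\infty e^{sd^2/2}\phi=O(q/n).$$

Multiplying over the coordinates, we obtain

$$\sup_{\theta\in\ell_0[q]}\log\mathbb E_\theta e^{s\|T-\theta\|^2/2}\le\frac{sqt^2}2\Big\{\frac{u^2}{1-s}+o(1)\Big\}.$$

Markov's inequality gives the quantile bound. Jensen's inequality, followed by $s\downarrow0$, gives (8). $\square$

**Lemma 5.** *(i) Let $k\in\{1,2\}$, $u>1$ and $J_k(u)<j<1/2$. The posterior mean under $G_k(u,j)$ satisfies (a) and (b).*

*(ii) Under Assumption 1, let $\tau^{2a}=(q/n)^{\alpha+o(1)}$ with $\alpha>0$. Then $\inf\{x:T_\tau(x)\ge3\}\sim\sqrt\alpha\,t$. If $\alpha>1$, then $T_\tau$ satisfies (a) and (b) with $u=j=\sqrt\alpha$.*

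*Proof.* (i) Let $g$ be the posterior mean under the slab $F_k$. We claim that, for large $t$ and all $x\ge0$,

$$\max\{0,\,x-ut-1\}\le g(x)\le jt+(x-ut)_++1, \tag{15}$$

$$g(x)\ge jt-1\quad(k=1,\ x\ge1),\qquad\quad g(x)\ge jx/u\quad(k=2). \tag{16}$$

For $k=1$, the posterior given $\theta>0$ is $N(x-ut,1)$ conditioned on $[jt,\infty)$. Its mean $g^+(x)$ exceeds $\max\{jt,x-ut\}$ by a number in $[0,1]$. The posterior density at $-\theta$ is $e^{-2x\theta}$ times that at $\theta$. Hence $\tanh(jtx)\,g^+(x)\le g(x)\le g^+(x)$. For $x\ge1$, these two bounds differ by at most $2(jt+x+1)e^{-2jtx}\le1$. This proves the claim for $k=1$.

For $k=2$, put $w=j/u$, and let $\Lambda$ be the Laplace summand of $\theta$. Then $g(x)=wx+(1-w)\mathbb E(\Lambda\mid x)$. By symmetry, $\mathbb E(\Lambda\mid x)\ge0$. Given $\Lambda>0$, its posterior is normal with mean $x-ut/(1-w)$ and variance $1/(1-w)$, conditioned to be positive. Hence

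$$wx\le g(x)\le\max\{wx,\,x-ut\}+1.$$

The marginal density $f$ of $X$ under the slab is a convolution with a Laplace density, so $|f'/f|\le ut$. Thus $g(x)=x+f'(x)/f(x)\ge x-ut$. This proves the claim for $k=2$.

The posterior odds of the slab are $\Omega(x)=\exp\int_{ut}^xg$, and $d=g\,\Omega/(1+\Omega)$. For $x=ut+y$ with $y\ge1$,

$$0\le g(x)-d(x)\le(jt+y+1)e^{-(jt-1)y}\le1.$$

Together with $0\le d\le g$ and (15), this proves (a).

Take $x_0=ut-1$. On $[0,x_0]$ we have $d\le(jt+1)\Omega\le(jt+1)e^{-(jt-1)}\to0$. On the same interval, (16) gives

$$\log\big(\Omega(x)^2e^{-x^2/2}\big)\le\begin{cases}-2jt(ut-x)-x^2/2+O(t)\ \le\ -2(uj-j^2)t^2+O(t),&k=1,\\[2pt] -w(u^2t^2-x^2)-x^2/2\ \le\ -ujt^2,&k=2.\end{cases}$$

In the second line we used $w<1/2$. The choice of $j$ ensures $uj-j^2>1/4$ for $k=1$, and $uj>1/2$ for $k=2$. So $\int_0^{x_0}d^2\phi=o(e^{-t^2/2})$, which proves (b).

(ii) Put $\zeta=\sqrt{2\log\tau^{-2a}}\sim\sqrt\alpha\,t$. Since $a<1$, we have $\int w\,d\nu^\tau\le\mathbb E\min\{1,\lambda^2\tau^2\}\le C\tau^{2a}$. The total mass of $\nu^\tau$ is at least $\mathbb E(1+\lambda^2)^{-1/2}$. So (12) gives

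$$0\le T_\tau(x)\le x\min\{1,\,Ce^{(x^2-\zeta^2)/2}\},\qquad x\ge0.$$

With $x_0=\zeta-1$, it follows that $T_\tau\le1$ on $[0,x_0]$ and $\int_0^{x_0}T_\tau^2\phi\le C\zeta^3e^{-\zeta^2/2}$. The last bound is $o(q/n)$ when $\alpha>1$.

Lemma 3 of Ghosh and Chakrabarti (2017) states that, under Assumption 1, for each $\eta>0$,

$$\sup_{|x|>(1+\eta)\zeta}|T_\tau(x)-x|\to0\qquad\text{as }\tau\to0.$$

This gives the lower bound in (a), and the upper bound follows from $T_\tau(x)\le x$. It also shows that $T_\tau$ first reaches $3$ between $\zeta-1$ and $(1+o(1))\zeta$. $\square$

**Remark 2.** To remove the atom of $G_k(u,j)$, replace $\theta$ by $b\theta+n^{-1/2}Z'$, where $b^2=1+1/n$ and $Z'$ is an independent standard normal variable. The new prior is absolutely continuous, and for $k=2$ it is still a normal scale mixture. The marginal law of $X$ is rescaled by $b$, so the new posterior mean is $(1-b^{-2})x+b^{-1}d(x/b)$. This function satisfies (a). It is at most $x/n+d(x)$ for $x\ge0$, so it satisfies (b) as well.

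In each lower bound below, we suppose that $M_n(T,\gamma)\le M<\infty$ along a subsequence, work along that subsequence, and bound $M$ from below.

**Proof of Proposition 1.** Let $T$ be soft thresholding at $t$. Each non-zero coordinate has risk at most $(t+1)^2$. Each zero coordinate has risk $\mathbb E(|Z|-t)_+^2\le e^{-t^2/2}$. So $\mathbb E_\theta\|T-\theta\|\le(1+o(1))t\sqrt q$, uniformly over $\ell_0[q]$. The map $x\mapsto\|T(x)-\theta\|$ is $1$-Lipschitz. By Gaussian concentration, it exceeds its mean by more than $t\sqrt{\gamma q}$ with probability at most $\delta_\gamma$. This proves the upper bound.

For the lower bound, fix an integer $K\ge1$ and $0<b<\sqrt\gamma$. Use $Kq$ entries of level $1$. Apply Lemma 2 to the zero labelling, and to all labellings equal to $1+b$ on $q$ entries and zero elsewhere. Their costs are $0$ and $b^2$.

On the event of that lemma, $\|T(Y)\|^2\le Mqt^2$. So $T(Y)$ has squared norm at most $Mqt^2/K$ on the $q$ planted coordinates where $|T_i(Y)|$ is smallest. The labelling supported on these coordinates gives $\sqrt M\ge1+b-\sqrt{M/K}$. Let $K\to\infty$ and $b\uparrow\sqrt\gamma$. $\square$

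**Proof of Theorem 1.** For $u$ slightly larger than $1$, both terms in the definition of $W_k(\gamma)$ exceed $(1+\sqrt\gamma)^2$, because $J_k(1)>0$. This proves the strict inequality.

Fix $u>1$ and $\gamma'$ with $u^2-1<\gamma'<\gamma$. Fix also $0<j<J_k(u)$ and an integer $K>M$. Use a block $B$ of $q$ entries of level $u$, together with $Kq$ entries of level $1$. For $z\in[0,1]$ put

$$f(z)=1+z(u^2-1),\qquad g(z)=\gamma'-(1-z)(u^2-1)>0.$$

For each set $S$ of $q$ entries, let $z=|S\cap B|/q$, and define

$$\mu^S_l=u_l\big(1+\sqrt{g(z)/f(z)}\big)\mathbf 1\{l\in S\}.$$

Then $\|\mu^S\|=\sqrt q\,(\sqrt{f(z)}+\sqrt{g(z)})$, and $\operatorname{cost}(\mu^S)=g(z)+(1-z)(u^2-1)=\gamma'$. There are at most $2^{(K+1)q}$ such labellings. The zero labelling has cost $u^2-1$.

By Lemmas 2 and 3, there is a realization with two properties. First, the loss is at most $Mqt^2$ for all these labellings, including zero. Second, only $o(q)$ entries of $B$ have estimates in $(3,jt)$.

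For this realization, let $S$ contain the entries of $B$ whose estimates are at most $3$. Complete $S$ to size $q$ with the level $1$ entries whose estimates are smallest in absolute value. Since $\|T(Y)\|^2\le Mqt^2$, the positive part of $T(Y)$ has norm at most $3\sqrt q+t\sqrt{Mq/K}$ on $S$. On $B\setminus S$ the means are zero, and all but $o(q)$ of the estimates are at least $jt$. Adding the losses on these two sets gives

$$M\ge\Big(\sqrt{f(z)}+\sqrt{g(z)}-\sqrt{M/K}\Big)^2+(1-z)j^2-o(1)$$

for some $z\in[0,1]$. Letting $n\to\infty$ and then $K\to\infty$, we obtain

$$M\ge\min_{0\le z\le1}\Big\{f(z)+g(z)+2\sqrt{f(z)g(z)}+(1-z)j^2\Big\}.$$

The geometric mean of two positive affine functions is concave, so the minimum is at $z=0$ or $z=1$. Hence

$$M\ge\min\Big\{(u+\sqrt{\gamma'})^2,\ j^2+\big(1+\sqrt{1+\gamma'-u^2}\big)^2\Big\}.$$

Let $\gamma'\uparrow\gamma$ and $j\uparrow J_k(u)$, and take the supremum over $u$. $\square$

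**Proof of Theorem 2.** *Lower bound.* Here $T_i=d(X_i)$ with $d\in\mathcal D_k$. The quantile bound at $\theta=0$ gives $n\,\mathbb E\min\{d(Z)^2,1\}\le Mqt^2+n\delta_\gamma$. So (13) holds for large $n$.

Let $x_n=\inf\{x:d(x)\ge3\}$. Pass to a further subsequence along which $x_n/t$ has a limit $u$, possibly infinite. By (13), $\mathbb P(Z>x_n)\le e^{-t^2/2+t}$, so $u\ge1$.

For $0<v<u$, use $q$ entries of level $v$, each labelled $v$. The cost is zero, and their estimates are below $3$. Lemma 2 gives $M\ge v^2$. Hence $u$ is finite.

Now take $0<v<u<v'$, $0<j<J_k(v')$ and real numbers $b,K\ge0$ with $b^2+K(v'^2-1)<\gamma$. Use $q$ entries of level $v$, labelled $v+b$. Add $\lfloor Kq\rfloor$ entries of level $v'$ with window $[v't+1,v't+2]$, labelled zero.

The estimates in the first group are below $3$. Since $d(v't)\ge3$, Lemma 1 shows that those in the second group are at least $jt$. Lemma 2 therefore gives $M\ge(v+b)^2+Kj^2$. Letting $v,v'\to u$ and $j\to J_k(u)$, we obtain

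$$M\ge(u+b)^2+KJ_k(u)^2\qquad\text{whenever }b^2+K(u^2-1)<\gamma. \tag{17}$$

If $u=1$, then $K$ could be arbitrarily large, which is impossible. So $u>1$. By continuity, (17) also holds when $b^2+K(u^2-1)=\gamma$. Choose

$$s=\min\Big\{s_k(u),\ \frac{\sqrt\gamma}{u+\sqrt\gamma}\Big\},\qquad b=\frac{us}{1-s}\le\sqrt\gamma,\qquad K=\frac{\gamma-b^2}{u^2-1}.$$

Either $s=s_k(u)$ or $b^2=\gamma$. In both cases $KJ_k(u)^2=(\gamma-b^2)/s$. Substituting in (17) gives

$$M\ge\frac\gamma s+\frac{u^2}{1-s},\qquad\text{with }0<s\le s_k(u),\ s<1. \tag{18}$$

Since $s\le s_k(u)$ means $u^2\ge A_k(s)$, we conclude that $M\ge V_k(\gamma)$.

*Upper bound.* Fix $s\in(0,1)$ and $u>\sqrt{A_k(s)}$, so that $sJ_k(u)^2<u^2-1$. For $k=1,2$, use $G_k(u,j)$ with $j$ so close to $J_k(u)$ that $sj^2<u^2-1$. For $k=3$, use $\tau^{2a}=(q/n)^{u^2}$. Lemmas 4 and 5 give $\limsup_nM_n(T,\gamma)\le\gamma/s+u^2/(1-s)$. Let $u^2\downarrow A_k(s)$, and take the infimum over $s$. $\square$

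**Proof of Corollary 2.** By Lemma 5(ii), the limit $u$ in the preceding proof equals $\sqrt\alpha$. That proof shows that a bounded subsequence of $M_n(T_\tau,\gamma)$ requires $u>1$. This gives the first line of (7).

For $\alpha>1$, (18) and Lemma 4 show that the limit is

$$\min_{0<s\le1-1/\alpha}\Big\{\frac\gamma s+\frac\alpha{1-s}\Big\}.$$

This function of $s$ is convex, with unconstrained minimizer $\sqrt\gamma/(\sqrt\alpha+\sqrt\gamma)$. That point is feasible exactly when $\gamma\le\alpha(\alpha-1)^2$. The other two lines of (7) follow.

Taking $s=\sqrt\gamma/(2+\sqrt\gamma)$ in (6) gives

$$V_3(\gamma)\le1+3\sqrt\gamma+\tfrac54\gamma=\tfrac43(1+\sqrt\gamma)^2-\tfrac1{12}(\sqrt\gamma-2)^2.$$

At $\gamma=4$, the convex function $4/s+(1-s)^{-2}$ is stationary at $s=1/2$. So $V_3(4)=12=\tfrac43\cdot9$. $\square$

**Proof of Theorem 3.** By Markov's inequality, (8) implies (10), so we assume (10). It suffices to prove that

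$$M\ge Kj^2\quad\text{whenever }v>\sqrt r,\ \ K\ge1,\ \ K(v^2-1)<\gamma,\ \ 0<j<J_k(v). \tag{19}$$

Indeed, let $v\downarrow\sqrt r$. If $r=1$, then $K$ can be arbitrarily large, so no finite $M$ is possible. If $r>1$, then letting $K\uparrow\gamma/(r-1)$ gives (9).

The idea is that the estimator must respond to $q$ observations of size $vt$. A conditionally i.i.d. prior must then respond to any larger number of them, even when they are noise.

Write $\psi_G(y)=\log\int e^{y\theta-\theta^2/2}G(d\theta)$ and $d_G=\psi_G'$. The posterior law of $G$ is $H_x(dG)\propto\exp\{\sum_i\psi_G(x_i)\}H(dG)$, and

$$T_i(x)=\int d_G(x_i)\,H_x(dG).$$

Each $d_G$ is non-decreasing. So $x_i\ge x_l$ implies $T_i(x)\ge T_l(x)$.

*Step 1: the data.* Fix $\sqrt r<R<u<v$, and put $m=\lceil Kq\rceil$. Use a design in which every level is zero. It has $q$ entries with window $[0,1]$ and $m$ entries with window $[1,2]$. Let $B_1,B_2$ be the two random sets of coordinates, and let $e_1,e_2$ be their indicator vectors.

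Construct the planted vector $Y$ so that, outside $B_1\cup B_2$, it agrees with a standard normal vector $Z$. Take $Z$ independent of the indices and of the planted values. Put

$$X'=Z+ut\,e_1,\qquad Y^*=Y+vt\,e_2.$$

Then $Y^*$ is also a planted vector, and its zero labelling has cost $K(v^2-1)+o(1)$. By Lemmas 2 and 3 and the law of large numbers, the following hold with probability tending to one:

- $\|T(Y)\|^2\le Mqt^2$ and $\|T(Y^*)\|^2\le Mqt^2$;
- $\|Y-Z\|^2\le Cq$, and at least $n/3$ coordinates of $Y$ are negative;
- only $o(q)$ coordinates $i\in B_2$ have $3<T_i(Y^*)<jt$.

By (10), the event $\|T(X')-ut\,e_1\|\le Rt\sqrt q$ has probability bounded away from zero. Fix a realization at which all these events occur.

*Step 2: shifting $B_1$ increases $\Psi$.* Some negative coordinate of $Y$ has an estimate of absolute value at most $t\sqrt{3Mq/n}\le1$. Since $T$ preserves order, $T_i(Y)\ge-1$ on $B_1$. Also $\langle T(X'),e_1\rangle\ge(u-R)qt$ and $\|T(X')\|=O(t\sqrt q)$. Convexity of $\Psi$ now gives

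$$\Psi(X')-\Psi(Y)\ge\langle T(Y),\,ut\,e_1+Z-Y\rangle\ge-O(qt),$$

$$\Psi(Y+vt\,e_1)-\Psi(X')\ge\langle T(X'),\,(v-u)t\,e_1+Y-Z\rangle\ge(v-u)(u-R)qt^2-O(qt).$$

Hence $\Psi(Y+vt\,e_1)-\Psi(Y)\ge cqt^2$.

*Step 3: transfer to $B_2$.* The function $D_G(y)=\psi_G(y+vt)-\psi_G(y)$ is non-decreasing, because $\psi_G$ is convex. Since $Y_i\le1$ on $B_1$,

$$\int e^{qD_G(1)}H_Y(dG)\ge\int\exp\Big\{\sum_{i\in B_1}D_G(Y_i)\Big\}H_Y(dG)=e^{\Psi(Y+vt\,e_1)-\Psi(Y)}\ge e^{cqt^2}.$$

Put $S_G=\sum_{i\in B_2}D_G(Y_i)$. Since $Y_i\ge1$ on $B_2$, we have $S_G\ge mD_G(1)$. Jensen's inequality with the power $m/q\ge1$ gives $\int e^{S_G}dH_Y\ge e^{cmt^2}$. Now $dH_{Y^*}\propto e^{S_G}dH_Y$, so a second use of Jensen's inequality gives

$$\int S_G\,dH_{Y^*}\ge-\log\int e^{-S_G}dH_{Y^*}=\log\int e^{S_G}dH_Y\ge cmt^2. \tag{20}$$

*Step 4: all estimates on $B_2$ exceed $3$.* For $y$ between the smallest and largest coordinates of $Y^*$, let $d^*(y)=\int d_G(y)\,H_{Y^*}(dG)$. The integrand is integrable at both ends of this range and monotone in $y$. This justifies the integrals in (20) and the use of Fubini's theorem below. The function $d^*$ is non-decreasing, and $d^*(Y^*_i)=T_i(Y^*)$.

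Suppose $d^*(vt+1)\le3$. Since $Y_i^*\in[vt+1,vt+2]$ on $B_2$,

$$\int S_G\,dH_{Y^*}=\sum_{i\in B_2}\int_{Y_i}^{Y_i^*}d^*(y)\,dy\le\sum_{i\in B_2}\big(3vt+|T_i(Y^*)|\big)=O(qt).$$

This contradicts (20) for large $n$. So $T_i(Y^*)\ge d^*(vt+1)>3$ for every $i\in B_2$. By Step 1, all but $o(q)$ of these estimates are at least $jt$. Thus $Mqt^2\ge(K-o(1))qj^2t^2$, which proves (19). $\square$

**Proof of Theorem 4.** The equation can be written as $\rho\,s_k(\sqrt\rho)=1$. Its left side is continuous and strictly increasing from $0$ to $\infty$ on $[1,\infty)$, so the root is unique.

*Lower bound.* Suppose $r=\rho(T)<\infty$. By Proposition 1, $r\ge1$. Given $R>\sqrt r$, choose $\gamma_0>0$ with $r(1+\sqrt{\gamma_0})^2<R^2$. Then $M_n(T,\gamma_0)\le R^2$ for large $n$, so (10) holds. Theorem 3 rules out $r=1$ and gives

$$r(1+\sqrt\gamma)^2\ge\frac{\gamma J_k(\sqrt r)^2}{r-1}\qquad\text{for all }\gamma>r-1.$$

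Letting $\gamma\to\infty$ yields $r\,s_k(\sqrt r)\ge1$, that is, $r\ge\rho_k$.

*Upper bound.* For $k=1,2$, take $u>\sqrt{\rho_k}$, and use $G_k(u,j)$ with $j$ so close to $J_k(u)$ that $j^2\le u^2(u^2-1)$. For $k=3$, take $u=j=\sqrt2$ and $\tau^{2a}=(q/n)^2$; the same inequality holds. These priors do not depend on $\gamma$.

For any $\gamma>0$, the number $s=\sqrt\gamma/\{u^2(1+\sqrt\gamma)\}$ satisfies $sj^2<u^2-1$. Lemmas 4 and 5 give

$$\limsup_nM_n(T,\gamma)\le u^2\sqrt\gamma\,(1+\sqrt\gamma)+u^2(1+\sqrt\gamma)=u^2(1+\sqrt\gamma)^2.$$

Hence $\rho(T)\le u^2$. For $k=1,2$, let $u^2\downarrow\rho_k$. $\square$
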